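# The Slope Number and the Worst Case of the Multicut Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Birge and Louveaux state the bound $1+K(b^m-1)$ on the major iterations of the multicut algorithm. Here $K$ is the number of realizations, $m$ the number of second-stage rows, and $b$ the largest number of slopes of a recourse function parallel to an axis. We show that the iteration count is unbounded already for $K=1$, $m=3$ and $b\le4$. We then count slopes in all directions. For complete recourse problems with fixed $m\ge3$ and at most $B$ slopes on every line, the worst case lies between $K\exp(\Omega(B^{m-2}))$ and $K\exp(O(B^{m-2}\log B))$. As in the original bound, the number of variables is unrestricted. The lower bound also holds for the single-cut method, under any rule for breaking ties.

**Keywords:** stochastic programming, cutting plane methods, lower bounds, stabbing numbers.

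## 1. Introduction

The L-shaped method of Van Slyke and Wets [8] approximates the expected recourse function by cuts. The multicut algorithm of Birge and Louveaux [3] keeps a separate approximation for each realization. Their efficiency is compared in [3] through the *slope number* $b$, and the worst-case iteration counts are given as

$$1+K(b^m-1)\quad\text{(multicut)},\qquad [1+K(b-1)]^m\quad\text{(L-shaped)}. \tag{1}$$

Biel and Johansson [2] extend these formulas to partial aggregation. The argument assumes that a recourse function with $b$ slopes along each axis has at most $b^m$ pieces. This holds for separable functions, and hence for simple recourse.

This paper examines what the slope number can guarantee for general recourse. We show that (1) is false and that no function of $K$, $b$ and $m$ can replace it. Allowing at most $B$ slopes on *every* line does give a bound. For complete recourse and fixed $m\ge3$, however, the best such bound for the multicut algorithm is $K\exp(B^{m-2+o(1)})$.

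Cutting plane methods are known to be exponentially slow as the dimension grows (Nesterov [6, Section 3.3]). Here $m$ is fixed, and the closest earlier work is geometric. Chazelle, Edelsbrunner and Guibas [4] construct 3-polytopes with $n$ vertices whose planar projections all have $O(\log n/\log\log n)$ vertices; see also Lagarias, Luo and Padrol [5]. Their support functions already violate the count of $b^m$ pieces. Tóth [7] shows that the largest convex subdivisions of $\mathbb R^d$ in which every line stabs at most $B$ cells have $\exp(\Theta(B^{d-1}\log B))$ cells. His examples do not arise from polytopes [5, Section 1.2].

Our upper bound is an instance of these counts, and the use of nested small copies and induction on the dimension follows the spirit of [4, 7]. Those works do not address how many pieces an algorithm generates. Our main contribution is a construction in which the algorithms are forced to generate the required number of pieces, one per iteration.

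Section 2 fixes the setting and Section 3 treats the original slope number. Sections 4 and 5 construct the second and first stages of the hard problems. Section 6 gives the resulting bounds. The appendices contain an explicit example and the count of pieces.

## 2. The algorithms and the slope numbers

We consider

$$\min_{x\in X}\; cx+\sum_{k=1}^K p_k\,\sigma_k(h_k-T_kx), \tag{2}$$

where, for $z\in\mathbb R^m$,

$$\sigma_k(z)=\min\{q_ky\mid Wy=z,\ y\ge0\}=\max_{\pi\in D_k}\pi z,\qquad D_k=\{\pi\mid \pi W\le q_k\}.$$

**Assumption:** $X$ and all $D_k$ are nonempty polytopes.

Thus recourse is complete and feasibility cuts do not occur. Every nonempty polytope $D\subset\mathbb R^m$ defines a second stage, with $W$ and $q$ read from its inequalities.

The multicut algorithm repeats two steps.

*Step 1.* Solve the master problem: minimize $cx+\sum_k\theta_k$ over $x\in X$ subject to the cuts found so far. In the first iteration, minimize $cx$ and set all $\theta_k=-\infty$.

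*Step 2.* For each $k$, find a vertex $\pi^k$ of $D_k$ that is optimal at the current point. Add the cut $\theta_k\ge p_k\pi^k(h_k-T_kx)$ if it is violated. Stop if no cut is added.

The L-shaped algorithm uses a single variable $\theta$ and the sum of these $K$ cuts. Cuts are never deleted. The number of iterations is the number of master problems solved.

**Definition:** Let $b$ be the largest number of affine pieces of any $\sigma_k$ on a line parallel to a coordinate axis of $\mathbb R^m$. Let $\beta$ be the same maximum over all lines in $\mathbb R^m$.

The definition in [3] is phrased with axis-parallel rays in the first-stage feasible set. That number is also at most $\beta$, because $x\mapsto h_k-T_kx$ maps lines to lines or points. All our lower bounds apply to both readings.

## 3. The axis-parallel case

**Theorem 1:** For every $n\ge1$ there is a problem (2) with $K=1$, $m=3$, $X\subset\mathbb R^2$ and $b\le4$ on which both algorithms take $n+3$ iterations. There are also at most four slopes along each first-stage axis.

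The example and its verification are in Appendix A. Both expressions in (1) are at most 64 for these problems. The next statement shows that the values 3 and 4 cannot be lowered.

**Proposition 1:** If $m\le2$ or $b\le3$, the iteration counts of both algorithms are bounded by a function of $K$, $b$ and $m$.

**Proof:** No cut is added twice, so it suffices to bound the number of vertices of $D=D_k$. For $m=1$ there are at most two. For $m=2$, every vertex gives a piece on one of the lines $z_2=\pm1$, so there are at most $2b$.

Let $b\le3$ and use induction on $\dim D$. Call a vertex *outer* if it minimizes or maximizes some coordinate that is not constant on $D$, and *inner* otherwise. The outer vertices lie in at most $2m$ proper faces. These faces inherit the hypothesis: on a bounded set, the support function of such a face differs by a constant from $\sigma_k(z\pm Re_i)$ for large $R$. Hence the number of outer vertices is bounded.

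No two inner vertices are adjacent. Otherwise, choose $z$ whose maximizers form the edge between them, and a coordinate $i$ in which they differ. The slopes on $z+\mathbb Re_i$ include their two $i$-th coordinates and the minimum and maximum of $\pi_i$ on $D$. These are four different numbers.

The convex hull of the outer vertices is described by a bounded number of inequalities. Each inner vertex violates one of them, while all its neighbors satisfy it. The vertex is therefore the unique maximizer of that inequality's linear form on $D$. This bounds the number of inner vertices. ∎

## 4. Recourse functions with few slopes

We first construct many points that can be cut off individually, in such a way that each line meets few of the parts removed.

A *frame* in $\mathbb R^d$ is a translated cone $C=\{x\mid f_1(x)\le0,\dots,f_d(x)\le0\}$, where the $f_i$ are affine with independent linear parts. An affine function is *admissible* if it is positive at the apex of $C$ and strictly decreasing along every nonzero recession direction of $C$. Admissibility is preserved by small changes of the coefficients.

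**Definition:** A *system* consists of a frame $C$ and

- points $s_1,\dots,s_n$ in the interior of $C$, called *sites*;
- an ordered, possibly empty, finite list of admissible functions $a_1,a_2,\dots$, called *screens*, each negative at all sites;
- admissible functions $g_1,\dots,g_n$, called *caps*, with $g_t(s_t)>0$ and $g_t(s_{t'})<0$ for $t'\ne t$.

The *regions* of the screen $a_i$ and the cap $g_t$ are, respectively,

$$\{x\in C\mid a_i(x)\ge0,\ a_j(x)\le0\text{ for }j<i\},\qquad \{x\in C\mid g_t(x)\ge0,\ a_j(x)\le0\text{ for all }j\}.$$

For a line $L$, let $N(L)$ be the number of screens and caps whose regions meet $L$.

Regions are compact, so

$$L_\nu\to L\quad\Longrightarrow\quad N(L_\nu)\le N(L)\ \text{ for large }\nu. \tag{3}$$

No three sites are collinear, since the cap of the middle one could not have the required signs.

Write $x=(w,y)\in\mathbb R^{d-1}\times\mathbb R$ and call the direction $(0,1)$ *vertical*. A line with direction $(u,\zeta)$, $u\neq0$, has *heading* $u$, defined up to a nonzero multiple. A system is *upright* if $(0,1)$ is interior to the recession cone of its frame. Its frame functions, screens and caps are then strictly decreasing in $y$. In particular, the linear part of $g_t$ is a positive multiple of $\lambda_t(w)-y$ for a linear form $\lambda_t$. The cap $g_t$ is constant on each line

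$$L_t(u)=s_t+\mathbb R\,(u,\lambda_t(u)).$$

**Definition:** An *$(n,S)$-template* is an upright system with $n$ sites such that

1. $N(L)\le S$ for every line;
2. $N(L)\le2$ for every vertical line through a site;
3. for some $v\neq0$, $N(L_t(v))\le2$ for all $t$.

**Lemma 1:** There is a $(2,2)$-template in $\mathbb R^2$. If $d\ge3$ and there is a system in $\mathbb R^{d-1}$ with $n$ sites and $N\le S$, then there is an $(n,S)$-template in $\mathbb R^d$.

**Proof:** In the plane, take $C=\{y\ge|w|\}$, sites $(\pm1,2)$, caps $2\pm w/2-y$, and no screens. There are only two regions.

For the second statement, let the given system have frame $C'$ and sites $s'_t$. Choose $v$ interior to the recession cone of $C'$, and put

$$C=\{(w,y)\mid y\ge0,\ w+yv\in C'\},\qquad \Pi(w,y)=w+2yv,\qquad s_t=(s'_t-2\eta v,\eta).$$

The frame $C$ is upright, and $s_t$ is interior to it for small $\eta>0$. The map $\Pi$ sends $C$ into $C'$, apex to apex, $s_t$ to $s'_t$, and nonzero recession directions to nonzero recession directions. Composing the given screens and caps with $\Pi$ therefore gives a system. Each of its regions maps into the corresponding old region, which proves condition 1.

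The part in $C$ of the vertical line through $s_t$ maps into the ray $\{s'_t+\tau v\mid\tau\ge-2\eta\}$. All old screens, and all old caps except the $t$-th, are negative at $s'_t$ and decrease along $v$. For small $\eta$ they are negative on the whole ray. This proves condition 2.

The line through $s_t$ with direction $(-2v,1)$ maps to the single point $s'_t$. It is therefore $L_t(v)$, and it meets only one region. This proves condition 3. ∎

The next lemma raises the number of sites to the power $r$. The important point is that the coefficient of $S$ does not depend on $r$.

**Lemma 2:** If there is an $(n,S)$-template in $\mathbb R^d$, $d\ge2$, then for every $r\ge1$ there is a system in $\mathbb R^d$ with $n^r$ sites and

$$N\le d(d+1)S+4dr.$$

**Proof:** *Step 1: orienting the templates.* For $j=1,\dots,r$, let $\psi_j(u)=\sum_{i=1}^{d-1}j^{i-1}u_i$. Any $d-1$ of these forms are independent. By compactness of the unit sphere, there is $\delta>0$ such that each $u\neq0$ belongs to at most $d-2$ of the open sets

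$$G_j=\{u\mid |\psi_j(u)|<\delta\|u\|\}.$$

For each $j$ there is an $(n,S)$-template $\mathcal T_j$ with

$$N(L_t(u))\le2\quad\text{for all }t\text{ and all nonzero }u\notin G_j. \tag{4}$$

Indeed, invertible linear changes of $w$ preserve templates, so we may assume $\psi_j(v)=1$. By (3), condition 3 holds for all headings close enough to $v$. The invertible map $u\mapsto u+R\psi_j(u)v$, for large $R$, sends all headings outside $G_j$ into that neighborhood. Applying its inverse to the $w$-coordinates of the template gives (4).

*Step 2: substitution.* Put $E=dS$ and $\kappa_j(u)=|\{i\le j\mid u\in G_i\}|$. We construct upright systems $\Sigma_j$ with $n^j$ sites whose counts $N_j$ satisfy

$$N_j(L)\le E+2dj\qquad\text{if }L\text{ is vertical}, \tag{5}$$

$$N_j(L)\le 3E+4dj+E\kappa_j(u)\qquad\text{if }L\text{ has heading }u. \tag{6}$$

Since $\kappa_r\le d-2$, the system $\Sigma_r$ will prove the lemma. Take $\Sigma_1=\mathcal T_1$.

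For $j>1$, let $C,s_t,g_t,\lambda_t$ and $N_{\mathcal T}$ refer to $\mathcal T_j$. For small $\varepsilon>0$ define

$$\phi_t(w,y)=s_t+(\varepsilon w,\ \varepsilon\lambda_t(w)+\varepsilon^2y).$$

This map preserves vertical lines and headings. For a frame function, screen or cap $a$ of $\Sigma_{j-1}$, call $a\circ\phi_t^{-1}$ its *$t$-th copy*. Writing $a(w,y)=\alpha+\mu(w)-\rho y$ with $\rho>0$, we have

$$\frac{\varepsilon^2}{\rho}\,(a\circ\phi_t^{-1})\big(s_t+(w,y)\big)=\lambda_t(w)-y+\frac{\varepsilon\mu(w)+\varepsilon^2\alpha}{\rho}.$$

After positive scaling, every $t$-th copy thus converges to $g_t-g_t(s_t)$. This limit is admissible and is negative at the vertices of the pointed polyhedron $\{x\in C\mid g_t(x)\le0\}$. Hence, for small $\varepsilon$,

$$\text{every }t\text{-th copy is admissible and is negative on }\{x\in C\mid g_t(x)\le0\}. \tag{7}$$

The system $\Sigma_j$ has frame $C$. Its sites are the images of the sites of $\Sigma_{j-1}$ under all $\phi_t$, and its caps are the corresponding copies of the caps of $\Sigma_{j-1}$. Its list of screens begins with those of $\mathcal T_j$. For $t=1,\dots,n$ in turn, we append the $t$-th copies of the $d$ frame functions of $\Sigma_{j-1}$, followed by the $t$-th copies of its screens in their original order.

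The sites of copy $t$ tend to $s_t$. For small $\varepsilon$ they are interior to $C$, and the screens of $\mathcal T_j$ are negative there. By (7), so are all functions of the other copies. The signs within copy $t$ are inherited from $\Sigma_{j-1}$. Thus $\Sigma_j$ is an upright system.

The screens of $\mathcal T_j$ keep their regions. By (7), the regions of the $d$ frame functions of copy $t$ lie in the region of $g_t$ in $\mathcal T_j$. Every other region of copy $t$ lies in the $\phi_t$-image of the corresponding region of $\Sigma_{j-1}$. Consequently,

$$N_j(L)\le d\,N_{\mathcal T}(L)+\sum_{t=1}^nN_{j-1}(\phi_t^{-1}L). \tag{8}$$

*Step 3: counting.* Suppose that lines $L_\varepsilon$ violate (5) or (6) along a sequence $\varepsilon\to0$. Pass to a subsequence on which the set $J$ of indices of nonzero terms in the sum in (8) is constant. It is nonempty, since the first term is at most $E$.

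For $t\in J$, the lines $\phi_t^{-1}L_\varepsilon$ meet a fixed compact set. We may therefore assume that they converge to lines $L^t$, and that $L_\varepsilon$ converges to a line $L$. This line contains $s_t$ for all $t\in J$, so $|J|\le2$. We may also assume that the $L_\varepsilon$ are all vertical, or that they have unit headings $u_\varepsilon\to u$. There are three cases.

(a) *The $L_\varepsilon$ are vertical.* A vertical line contains at most one site, because the cap of the upper of two sites would be positive at the lower one. Thus $|J|=1$. By (3), condition 2 and induction, (8) is eventually at most $2d+E+2d(j-1)$. This gives (5).

(b) *The $L_\varepsilon$ are not vertical, but every $L^t$ is.* By (3) and induction, (8) is eventually at most $E+2(E+2d(j-1))$. This gives (6).

(c) *Some $L^t$ is not vertical.* Then $\phi_t^{-1}L_\varepsilon$ has direction $(u_\varepsilon,\zeta_\varepsilon)$ with $\zeta_\varepsilon$ bounded. Hence $L_\varepsilon$ has direction $(u_\varepsilon,\lambda_t(u_\varepsilon)+\varepsilon\zeta_\varepsilon)$, and $L=L_t(u)$. The cap $g_t$ is positive on this line, so $J=\{t\}$. By induction, the sum in (8) is at most

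$$3E+4d(j-1)+E\kappa_{j-1}(u_\varepsilon).$$

If $u\notin G_j$, the first term of (8) is eventually at most $2d$, by (3) and (4). If $u\in G_j$, then eventually $u_\varepsilon\in G_j$, so $\kappa_j(u_\varepsilon)=\kappa_{j-1}(u_\varepsilon)+1$, while the first term is at most $E$. Either way, (6) holds.

Each case contradicts the choice of $L_\varepsilon$. ∎

We now turn a system into a recourse function.

**Proposition 2:** For every $m\ge3$ there is a constant $A_m$ with the following property. For every $r\ge1$ and $n=2^{r^{m-2}}$, there are a polytope $D\subset\mathbb R^m$, vertices $\pi_1,\dots,\pi_n$ of $D$, and nonzero vectors $z_1,\dots,z_n$ such that:

(i) the support function $\sigma$ of $D$ has at most $A_mr$ pieces on every line;

(ii) $\pi_t$ is the unique maximizer of $\pi z_t$ over $D$;

(iii) for $t<n$, we have $\pi_{t'}z_{t+1}\le\pi_tz_{t+1}$ if $t'\le t$, and $\pi_{t'}z_{t+1}>\pi_tz_{t+1}$ if $t'>t$.

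**Proof:** Let $d=m-1$. Starting in the plane, apply Lemmas 1 and 2 alternately, always with the same $r$. This gives a system in $\mathbb R^d$ with $2^{r^{d-1}}$ sites and $N\le S_d$, where

$$S_2=12+8r,\qquad S_d=d(d+1)S_{d-1}+4dr.$$

For fixed $d$, we have $S_d=O(r)$.

List the $d$ frame functions, then the screens, then $g_1,\dots,g_n$. Let $\ell_i$ be the linear form on $\mathbb R^m$ whose value at $(x,1)$ is the $i$-th function of this list at $x$. For small $\varepsilon>0$, let $D$ be the convex hull of $0$ and all $\varepsilon^i\ell_i$. Put $z_t=(s_t,1)$, and let $\pi_t$ be the generator belonging to $g_t$.

Only this generator is positive at $z_t$, which proves (ii). Up to a common positive factor, $\pi_{t'}z_{t+1}=\varepsilon^{t'}g_{t'}(s_{t+1})$. Since $g_{t'}(s_{t+1})<0$ for $t'\le t$, (iii) holds for small $\varepsilon$.

For (i), consider the cones

$$\Gamma_i=\{z\mid \ell_iz\ge0,\ \ell_jz\le0\text{ for }j<i\},\qquad i>d.$$

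By the first $d$ inequalities, each $z\in\Gamma_i$ has the form $\tau(o,1)+(e,0)$, where $o$ is the apex of the frame and $e$ is in its recession cone. If $z\ne0$, admissibility and $\ell_iz\ge0$ force $\tau>0$. Then $z/\tau=(x,1)$ with $x$ in the region of the $i$-th function. A two-dimensional subspace meets the hyperplane of points $(x,1)$ in a line or not at all. It therefore contains nonzero vectors of at most $S_d$ cones $\Gamma_i$.

We claim that, for small $\varepsilon$, at most $S_d$ generators with $i>d$ attain $\sigma$ at unit vectors of any one two-dimensional subspace. Such a unit vector satisfies

$$\ell_iz\ge0,\qquad \ell_jz\le\varepsilon^{i-j}\ell_iz\quad(j<i).$$

If the claim failed along a sequence $\varepsilon\to0$, we could fix $S_d+1$ indices and pass to limits of the subspaces and unit vectors. The limiting subspace would contain unit vectors of $S_d+1$ cones $\Gamma_i$, which is impossible.

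Every line lies in a two-dimensional subspace. Allowing for the first $d$ generators and for $0$, the function $\sigma$ has at most $S_d+d+1$ pieces on it. ∎

## 5. The first-stage problem

Property (iii) allows us to prescribe the iterates. The costs and scale factors below are chosen as in Afriat's construction of a utility function from observed choices [1].

**Proposition 3:** Let $D$, $\pi_t$ and $z_t\ne0$, $t=1,\dots,n$, satisfy (ii) and (iii). For every $K$ there is a problem (2) on which both algorithms take more than $R=K(n-1)+1$ iterations. Its $K$ realizations are equally likely, only $T$ is random, and its dual polytope is a translate of $D$. In the first $R$ iterations, the first-stage solutions and the multipliers are unique and are the same for both algorithms.

**Proof:** Translation of $D$ preserves (ii) and (iii). After translating by a large multiple of $z_1$, we may assume $\pi_tz_1>0$ for all $t$.

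Define $\tau(1),\dots,\tau(R)\in\{1,\dots,n\}^K$ as follows. Start from $\tau(1)=(1,\dots,1)$. Obtain $\tau(i+1)$ from $\tau(i)$ by adding one to the first coordinate that is below $n$, and call this coordinate $k(i)$. For small $\eta>0$, put

$$P(i,j)=\frac1K\sum_{k=1}^K\eta^k\,\pi_{\tau_k(i)}z_{\tau_k(j)},\qquad P(0,j)=0,$$

and let $\Delta(i,j)=P(i,j)-P(j-1,j)$.

We claim that $\Delta(i,j)>0$ for $i\ge j$. For $j=1$ this follows from the translation. For $j>1$, the terms with $k<k(j-1)$ cancel. The term with $k=k(j-1)$ is positive by (iii), and the remaining terms carry higher powers of $\eta$. This proves the claim for small $\eta$.

Let $\delta=\min_{i\ge j}\Delta(i,j)$ and $M=\max_{i,j}|\Delta(i,j)|$, where $i=0$ is included in the maximum. Choose $0<\rho<(1+M/\delta)^{-1}$. Let $X$ be the simplex with vertices $e_1,\dots,e_R$, and set

$$\mu_j=\frac{\rho^{j-1}}{\delta},\qquad c_j=-\rho^{j-1}-\mu_jP(j-1,j),\qquad h_k=0,\qquad T_ke_j=-\mu_j\eta^kz_{\tau_k(j)}.$$

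By (ii), the unique multiplier of realization $k$ at $e_i$ is $\pi_{\tau_k(i)}$. Let $F_i(x)$ be $cx$ plus the sum of the right-hand sides of the $K$ cuts computed at $e_i$, and let $F_0(x)=cx$. Then

$$F_i(e_j)=c_j+\mu_jP(i,j)=\rho^{j-1}\left(\frac{\Delta(i,j)}{\delta}-1\right).$$

This value is nonnegative for $j\le i$ and equals $-\rho^i$ for $j=i+1$. For $j\ge i+2$ it is at least $-\rho^{i+1}(1+M/\delta)>-\rho^i$. Hence

$$e_{i+1}\text{ is the unique minimizer of }F_i\text{ on }X\qquad(0\le i<R). \tag{9}$$

In particular, both algorithms start at $e_1$. Suppose their first $i$ iterates are $e_1,\dots,e_i$. At each of these points some realization has a multiplier that it has not had before. By (ii), its cut is violated, and so is the aggregate cut. Neither algorithm has stopped, and the multicut master contains, for each $k$, exactly the cuts of $\pi_1,\dots,\pi_{\tau_k(i)}$.

Let $i<R$. After minimizing over the $\theta$-variables, both master objectives are at least $F_i$ on $X$. At $e_{i+1}$, the largest cut computed so far for realization $k$ is that of $\pi_{\tau_k(i)}$. This follows from (iii) for $k=k(i)$, and from (ii) for all other $k$. Both objectives therefore equal $F_i$ at $e_{i+1}$. By (9), this point is their unique minimizer, which completes the induction. ∎

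## 6. Efficiency and bounds

**Definition:** Let $I(K,B,m)$ be the largest number of multicut iterations over all problems (2) that satisfy the assumption of Section 2 and have $K$ realizations, $m$ second-stage rows and $\beta\le B$.

**Theorem 2:** For every $m\ge3$ there are $\alpha_m>0$ and $B_m$ such that, for all integers $K\ge1$ and $B\ge B_m$,

$$K\exp(\alpha_mB^{m-2})\ \le\ I(K,B,m)\ \le\ 1+K(2B)^{B^{m-2}}. \tag{10}$$

The lower bound holds for both algorithms, under any rule for breaking ties, on problems with equally likely realizations in which only $T$ is random.

**Proof:** Apply Proposition 2 with $r=\lfloor B/A_m\rfloor$, and then Proposition 3. Translating $D$ adds a linear function to $\sigma$, so the resulting problem has $\beta\le B$. Both algorithms take more than $K(2^{r^{m-2}}-1)$ iterations. This gives the lower bound for large $B$.

By Appendix B, each $D_k$ has at most $(2B)^{B^{m-2}}$ vertices. Every multicut iteration except the last adds a cut from a pair (realization, vertex) not used before. This gives the upper bound. ∎

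Every L-shaped iteration except the last uses a new $K$-tuple of vertices. For fixed $K$ and $m\ge3$, its worst case is therefore also $\exp(B^{m-2+o(1)})$.

## 7. Conclusions

Slopes along the axes do not control the number of iterations once $m\ge3$ and $b\ge4$. Slopes along all lines do, and (10) determines both the linear dependence of the multicut bound on $K$ and the power $m-2$ in its exponent. In particular, no bound polynomial in $B$ is possible for any $m\ge3$. The simple recourse analysis in [3] uses separability and is unaffected.

A factor $\log B$ in the exponent remains open. The examples have many variables and widely scaled coefficients, and we make no claim in terms of encoding length. The factor $K$ in the lower bound uses a random matrix $T$.

## Appendix A

We prove Theorem 1. Let $A=\{0,1,\tfrac12,\dots,2^{-n}\}$ and

$$\varphi(z_1,z_3)=\max_{a\in A}\{2az_1+(1-a^2)z_3\},\qquad \sigma(z)=\max\{\varphi(z_1,z_3),\ M|z_1+z_2-z_3|\},$$

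with $M$ large. This is the support function of a polytope in $\mathbb R^3$. The problem is

$$\min\{-(1+2^{-n})x_1-x_2+\sigma(x_1,x_2,1)\mid x_1+x_2\le1,\ x\ge0\}.$$

Since $K=1$, the two algorithms coincide.

*Slopes.* Write $\zeta=(z_1,z_3)$ and $s=z_1+z_2-z_3$. The cells of $\varphi$ are finitely many sectors of the plane; let $\alpha$ be their smallest angle. We have $\varphi(\zeta)\le2\|\zeta\|$. If $\sigma=\varphi$ at two points $z,z'$ of an axis-parallel line, then

$$\|\zeta-\zeta'\|\le\|z-z'\|=|s-s'|\le\frac2M(\|\zeta\|+\|\zeta'\|).$$

For large $M$, either $\zeta=\zeta'=0$, or both are nonzero and form an angle smaller than $\alpha/2$. All such points of the line therefore project into two adjacent sectors. Thus $\sigma$ has at most four pieces on the line: two from $\varphi$, and $\pm Ms$. The first-stage axes map to axes, so the same count holds for them.

*Iterations.* The first iterate is $(1,0)$. On the edge $x_1+x_2=1$ we have $s=0$ and $\varphi\ge1$. Cuts generated there come from $\varphi$ and do not involve $x_2$. Since $x_2$ has negative cost, all iterates stay on this edge.

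The master problem thus minimizes, over $0\le x_1\le1$, the sum of $-2^{-n}x_1$ and the largest available cut. At $x_1=a\in A$, the unique cut is

$$\theta\ge1+2ax_1-a^2,$$

and its slope exceeds $2^{-n}$ unless $a=0$. The second iterate therefore has $x_1=0$. Once the cuts for $0,1,\dots,2^{-t}$ are present, the unique minimizer is $x_1=2^{-t-1}$. The sequence of values of $x_1$ is

$$1,\ 0,\ \tfrac12,\ \tfrac14,\ \dots,\ 2^{-n},\ 2^{-n-1}.$$

A violated cut is found at every point except the last. This gives $n+3$ iterations. ∎

## Appendix B

The following count is due, up to constants, to [4] for $d=2$ and to [7] in general. We include a proof for convex functions.

**Lemma 3:** Let $f$ be a maximum of finitely many affine functions on $\mathbb R^d$, with at most $B\ge2$ pieces on every line. Then $f$ has at most $\nu_d=\frac12(2B)^{B^{d-1}}$ pieces.

**Proof:** The case $d=1$ is immediate, and we may assume that there are at least two pieces. Choose coordinates $(w,y)$ in which the pieces have distinct $y$-slopes, and order the pieces by these slopes. For a piece $a$, let $U_a$ be the projection to $w$-space of the open set where $a$ exceeds all other pieces. Each $w$ lies in at most $B$ of the sets $U_a$.

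A *gap* is a triple $(U,a,a')$ with $a<a'$ and $U$ a nonempty open subset of $U_a\cap U_{a'}$. Its *members* are the pieces $e$ with $a<e<a'$ and $U_e\cap U\neq\emptyset$. Its *depth* is the largest number of members whose sets $U_e$ contain a common point of $U$. Let $F(j)$ be the largest number of members of a gap of depth at most $j$, with $F(0)=0$.

Consider a gap of depth at most $j$. The hyperplane $H=\{a=a'\}$ is a graph over $w$-space. By induction, $f|_H$ has at most $\nu_{d-1}$ pieces. Their open cells project to open sets $V$ with dense union, so the set $U_e$ of every member meets some $U\cap V$. Fix a $V$ that meets $U$.

If $f=a=a'$ on $H$ over $V$, any piece of intermediate slope is at most $\max(a,a')$ on all vertical lines over $V$. No member then occurs over $V$.

Otherwise, $f>a=a'$ on $H$ over $V$. Among the pieces agreeing with $f$ there, let $e$ have the largest slope. Then $V\subset U_e$. On a vertical line over $U\cap V$, the piece $a$ is strictly largest somewhere below $H$, and $a'$ somewhere above $H$. Hence $a<e<a'$. Every other member occurring over $U\cap V$ belongs to one of the gaps $(U\cap V,a,e)$ and $(U\cap V,e,a')$, and both have depth at most $j-1$.

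It follows that $F(j)\le\nu_{d-1}(1+2F(j-1))$, and so $F(j)+2\le2(2\nu_{d-1})^j$. The first and last pieces form a gap over all of $\mathbb R^{d-1}$. It has depth at most $B-2$, and all other pieces are its members. The number of pieces is therefore at most $2(2\nu_{d-1})^{B-2}\le\nu_d$. ∎

Every vertex of $D_k$ gives its own piece of $\sigma_k$ on at least one of the hyperplanes $z_m=\pm1$. If $\beta\le B$, the polytope $D_k$ thus has at most $2\nu_{m-1}=(2B)^{B^{m-2}}$ vertices.
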